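\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Markov Chain Optimization with\\ Polylogarithmically Many Linear Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tags attached to an item determine how many browsing users find it.
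Rosenfeld and Globerson model this by an absorbing Markov chain in which $k$ of
the $n$ states may be linked to the item. Their greedy algorithm attains a
$1-\frac1e$ fraction of the best possible traffic. It evaluates about $nk$ tag
sets, and each evaluation is a linear system.

We show that polylogarithmically many linear systems suffice for the entire
optimization, with no assumption of reversibility. A randomized algorithm attains
the ratio $1-\frac1e-\eps$ in expectation with $\poly(\log n,1/\eps)$ solves, for
any budget $k$ and for any matroid constraint.

We then let tags have different values in $[0,1]$, as in assortment optimization
under Markov chain choice. With a budget $k$, we attain $\frac12-\eps$ in
expectation with $\poly(\log(n/\OPT),1/\eps)$ solves. Without a budget the task
is optimal stopping. Here $O(\log^2(T/\eps))$ solves give a set that is within
$\eps$ of optimal from every initial state, where $T$ bounds the expected length
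of a walk.

With known directed Laplacian solvers, the running times for a budget or no budget
are linear in the number of transitions, up to factors polylogarithmic in $n$, $T$
and $1/\OPT$ and polynomial in $1/\eps$. For optimal stopping the dependence on
$1/\eps$ is also polylogarithmic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Users of a large content repository often move through it by following tags. The
owner of a new item may attach only a few of them, and the choice decides how much
traffic the item receives. A good choice takes indirect routes into account, since
a user who passes over the item under one tag may meet it later under another.

Rosenfeld and Globerson \cite{RG} turned this into an optimization problem over
Markov chains. A user is a random walk, choosing a tag diverts part of the tag's
outgoing probability to the new item, and the aim is to maximize the probability
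of reaching that item. They proved that the objective is monotone and submodular,
so that greedy selection gives a $(1-\frac1e)$-approximation. They also identified
the cost of the greedy steps as an obstacle. Each of the $k$ steps compares up to
$n$ candidates, and each candidate defines its own linear system. They reduce this
cost by updating a matrix factorization, but the work remains at least quadratic
in the number of states in the worst case, even for sparse chains.

A single tag set can now be evaluated in nearly linear time by directed Laplacian
solvers \cite{CKPPSV,CKKPPRS}. We ask whether finding a good tag set costs
substantially more than evaluating one, and show that it does not. Let $m$ be the
size of the chain, $T$ a bound on the expected length of a walk, and $\OPT$ the
optimal value. We prove three results.
\begin{enumerate}
\item For the problem of \cite{RG}, under any budget or matroid constraint,
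$\poly(\log n,1/\eps)$ linear solves give an expected ratio of $1-\frac1e-\eps$
(Theorem~\ref{thm:equal}).
\item Suppose that a visit through tag $i$ is worth $r_i\in[0,1]$. This is
assortment optimization under the Markov chain choice model \cite{BGG}, and the
objective is neither monotone nor submodular. Under a budget $k$,
$\poly(\log(n/\OPT),1/\eps)$ solves give an expected ratio of $\frac12-\eps$
(Theorem~\ref{thm:values}), matching the ratio of \cite{DGSY}.
\item With values in $[0,1]$ and no budget, the problem is optimal stopping of a
finite Markov chain. We solve it to additive error $\eps$ with
$O(\log^2(T/\eps))$ solves, whatever the number of states
(Theorem~\ref{thm:stop}). This also solves tagging under a bound on expected
pay-per-click spending, to additive error $\eps$.
\end{enumerate}
When $T$ and $1/\OPT$ are polynomial in $n$, the first two algorithms run in time
$m\cdot\poly(\log n,1/\eps)$ for every budget $k$. The third runs in time
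$m\cdot\polylog(nT/\eps)$. No result assumes reversibility, bounded degrees or
rapid mixing.

The first two algorithms estimate the gains of all tags together and accept tags
in batches. Random arrival times ensure that members of a batch seldom spoil one
another. The third algorithm follows a path of smoothed stopping problems by
Newton's method. The maximum principle for the chain controls a Newton step in
every coordinate. With an entropy penalty, this lets the smoothing be halved in a
logarithmic number of steps.

We set up the general problem in \secref{sec:problem}. \secref{sec:gains} shows how
to estimate gains, and \secref{sec:batch} analyzes batch selection. The three
algorithms appear in \secref{sec:opt}, and \secref{sec:time} converts their solve
counts into running times. We return to tagging systems in \secref{sec:tagging}
and close in \secref{sec:conclusions}.

\section{Related Work}
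\label{sec:related}

Several papers speed up the greedy choice of absorbing states. Besides the
factorization updates of \cite{RG}, Mavroforakis et al.\ \cite{MMG} update a dense
inverse. Li et al.\ \cite{LYHC} simulate walks, at a cost that grows linearly with
their length. For a related objective on undirected graphs, Li et al.\
\cite{LPSYZ} estimate all gains by the random projections of Spielman and
Srivastava \cite{SS}, in total time $\tilde O(km/\eps^2)$. Cohen et al.\
\cite{CKPPSV} extended such projections to commute times of directed chains.
Lemma~\ref{lem:sketch} is their argument applied to our gains.

Our first algorithm is a version of continuous greedy \cite{CCPV} with decreasing
thresholds \cite{BV}. Algorithms that make few rounds of queries are known for
general submodular functions \cite{BRS,CQ,ENV}, as are algorithms with nearly
linear query counts for several classes of matroids \cite{EN}. Here one query
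costs a solve, so we need a stronger property: gains may be measured relative to
only polylogarithmically many sets in total. We obtain it from geometrically
increasing sampling rates, an idea used for parallel set cover in \cite{DDLM},
together with Anderson's lower confidence bound for a mean \cite{And}.

The Markov chain choice model is due to Blanchet et al.\ \cite{BGG}. D\'esir et
al.\ \cite{DGSY} give a $(\frac12-\eps)$-approximation under a budget, and Udwani
\cite{Udw} obtains this ratio in a more general framework. Both treat one product
at a time. Our second algorithm uses the adjusted prices and threshold rule of
\cite{DGSY}, and shows that they can be applied to large batches.

Optimal stopping can be solved by value iteration, whose iteration count grows
with $T$, by state elimination \cite{Son} or price adjustment \cite{DGSY} in up to
$n$ rounds, or by linear programming \cite{FT}. For reversible chains it is a
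quadratic program with nonnegativity constraints. Chen et al.\ \cite{CPW} solve
such programs for undirected Laplacians in nearly linear time, and Vladu
\cite{Vla} gives an interior point method with $\tilde O(n^{1/3})$ iterations for
symmetric M-matrices. We know of no earlier nearly linear bound, at high accuracy,
for directed chains with long walks. Entropy penalties for stopping problems appear
in \cite{Dong}, and Newton steps controlled in the maximum norm are central to fast
matrix scaling \cite{CMTV}.

\section{Problem Formulation}
\label{sec:problem}

In \cite{RG}, each transient state $i$ has two rows of transition probabilities.
The row $\bar q_i$ applies when $i$ is not chosen, and puts no mass on the target
$\sigma$. The row $q_i$ applies when $i$ is chosen, and $q_{ij}\le\bar q_{ij}$ for
all $j\ne\sigma$.

It is convenient to merge the two rows. Whenever $q_{i\sigma}>0$, add a state $i'$.
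Let $i$ move to each $j\neq\sigma$ with probability $q_{ij}$, and to $i'$ with
probability $q_{i\sigma}$. Let $i'$ move to each $j\ne\sigma$ with probability
$(\bar q_{ij}-q_{ij})/q_{i\sigma}$. A walk that passes through $i'$ follows the row
$\bar q_i$, and a walk that is stopped at $i'$ follows $q_i$. Choosing $i$ is
therefore the same as stopping the walk at $i'$. The size of the chain and the
length of its walks grow by constant factors.

We may thus consider a walk $(X_t)$ on $[n]$ with initial distribution $\pi$ and a
substochastic transition matrix $A$. The mass missing from a row is the probability
of leaving the system. Let $m$ be $n$ plus the number of nonzero entries of $A$.
We assume that the walk leaves with probability one from every state, and that we
know a number $T$ with
\[
G\one\le T\one,\qquad\text{where } G=(I-A)^{-1}=\sum_{t\ge0}A^t .
\]
We are given a set $C\subseteq[n]$ of candidates and values $r_i\in[0,1]$, with
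$r_i=0$ outside $C$. Let $\tau_S$ be the first time the walk is in $S$, and
$\tau_S=\infty$ if there is none. A subscript on $\PP$ or $\EE$ replaces $\pi$ by
a fixed initial state. Our objectives, for $S\subseteq C$, are
\[
f(S)=\PP[\tau_S<\infty],\qquad R(S)=\EE[r(X_{\tau_S});\ \tau_S<\infty].
\]
We write $R_i(S)$ for the second quantity when the walk starts at $i$. The function
$f$ is monotone and submodular \cite{RG}, and we write
$f(i\mid S)=f(S\cup\{i\})-f(S)$.

A \emph{solve} is the solution of one linear system whose matrix is $I-B+D$ or its
transpose. Here $B$ is a principal submatrix of $A$, and $D$ is a nonnegative
diagonal matrix. Evaluating $f(S)$ or $R(S)$ takes one solve. Until
\secref{sec:time} we treat solves as exact. We assume that $1/\eps$ is an integer
of size at least $10$, and freely prove bounds with $O(\eps)$ in place of $\eps$.

\section{Estimating Marginal Gains}
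\label{sec:gains}

For $i\notin S$, let $a_i(S)=\PP[\tau_{\{i\}}<\tau_S]$. These probabilities depend
on the whole diagonal of an inverse matrix, which can be estimated with few solves.

\begin{lemma}
\label{lem:sketch}
Given $S$ and $\xi\in(0,\frac12)$, we can use $O(\eps^{-2}\log(n/\xi))$ solves to
estimate $a_i(S)$ and $f(i\mid S)$ for all $i\notin S$. With probability at least
$1-\xi$, each estimate $\hat x$ of a quantity $x$ satisfies
$(1-\eps)x\le\hat x\le x$.
\end{lemma}

\begin{proof}
Let $B$ be the restriction of $A$ to the complement of $S$, let $H=(I-B)^{-1}$, and
restrict $\pi$ in the same way. The expected number of visits to $i$ before
$\tau_S$ is $(\pi^\top H)_i$. By the strong Markov property,
\[
a_i(S)=\frac{(\pi^\top H)_i}{H_{ii}},\qquad
f(i\mid S)=a_i(S)\,\PP_i[\tau_S=\infty].
\]
Two solves give everything here except the numbers $H_{ii}$.

Let $y$ be a positive vector with $y^\top(I-B)\ge0$, such as $y=H^\top\one$. The
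matrix $L=\diag(y)(I-B)$ has nonpositive off-diagonal entries and nonnegative row
and column sums. If $s_i$ is the average of its $i$th row sum and $i$th column sum,
then
\[
x^\top Lx=\sum_{i<j}\frac{-L_{ij}-L_{ji}}{2}(x_i-x_j)^2+\sum_i s_ix_i^2
=\|Wx\|_2^2
\]
for an explicit matrix $W$ with $O(m)$ nonzero entries. If $x$ is the $i$th column
of $L^{-1}$, then $x^\top Lx=x_i=H_{ii}/y_i$. So we need the squared column norms
of $WL^{-1}$.

Let $\Pi$ have $d=O(\eps^{-2}\log(n/\xi))$ rows of independent uniform
$\pm1/\sqrt d$ entries. By the Johnson--Lindenstrauss lemma \cite{Ach}, with
probability $1-\xi$ it preserves all these squared norms within a factor
$1\pm\eps/2$. Each row of $\Pi WL^{-1}$ takes one solve. Multiplying the resulting
estimates of $a_i(S)$ by $1-\eps/2$ gives the stated bounds.
\end{proof}

We also need expected gains relative to a random set. Rare outcomes can dominate
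such an expectation, so a few samples cannot estimate it to small relative error.
It will be enough to have an estimate that never exceeds the mean and nearly
reaches every truncated mean.

\begin{lemma}
\label{lem:trim}
Let $U$ be a random set that we can sample, and let $Y_i=f(i\mid U)$. With
$O(\eps^{-4}\log^2(n/\eps\xi))$ solves we can compute numbers $g_i$ such that, with
probability at least $1-\xi$,
\begin{equation}
\label{eq:trim}
\EE[\min(Y_i,w)]-3\eps w\ \le\ g_i\ \le\ \EE[Y_i]
\qquad\text{for all $i$ and all $w\ge0$.}
\end{equation}
\end{lemma}

\begin{proof}
Draw $N=O(\eps^{-2}\log(n/\xi))$ independent copies of $U$. Let $\hat P_i(u)$ be
the fraction of copies with $Y_i>u$. The Dvoretzky--Kiefer--Wolfowitz inequality
\cite{Mas} gives $\sup_u|\hat P_i(u)-\PP[Y_i>u]|\le\eps$, except with probability
$2e^{-2N\eps^2}$ for each $i$. When this bound holds, the number
\[
\int_0^\infty\max(\hat P_i(u)-\eps,\,0)\,du
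\]
is at most $\EE[Y_i]$. It is also at least
$\int_0^w(\PP[Y_i>u]-2\eps)\,du=\EE[\min(Y_i,w)]-2\eps w$.

The integral is monotone and positively homogeneous in the $N$ sampled gains. Let
$g_i$ be its value on their estimates from Lemma~\ref{lem:sketch}, applied with
failure probability $\xi/2N$. This multiplies it by a factor in $[1-\eps,1]$, which
gives \eqref{eq:trim}.
\end{proof}

Below we analyze the algorithms as though these estimates never fail. Formally, we
replace a faulty estimate by the exact quantity. This changes a run with
probability at most $\xi$ times the number of calls. We choose $\xi$ so that this
probability is at most $\eps$. Outputs are always feasible, so their expected value
changes by at most $\eps\OPT$.

\section{Batch Selection}
\label{sec:batch}

Two tags may each have a large gain and yet capture the same users. Accepting many
tags on the basis of one round of estimates can therefore waste the budget. We now
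give a schedule under which this is rare.

Consider an algorithm with a current \emph{configuration} $Z$. Processing a batch
$J$ of elements changes it to $Z\oplus J$. For each configuration, some elements
are called \emph{good}. A \emph{test} sees the configuration and fresh random bits,
and passes only good elements. It may also reject good elements.
Algorithm~\ref{alg:sweep} processes a set $E$ of at most $n$ elements.

\begin{algorithm}[ht]
\caption{\textsc{Sweep}$(E,Z)$}
\label{alg:sweep}
\begin{algorithmic}[1]
\State $\ell\gets\lceil\eps^{-1}\ln(1/\xi)\rceil$
\State For each $i\in E$, draw $t_i\in\{0,\dots,\ell\}$ independently, with
$\PP[t_i\le t]=(1-\eps)^{\ell-t}$
\For{$t\gets0$ to $\ell$}
  \State Delete from $E$ all elements that fail the test for $Z$
  \State $J\gets\{i\in E: t_i=t\}$
  \State $Z\gets Z\oplus J$, \quad $E\gets E\setminus J$
\EndFor
\end{algorithmic}
\end{algorithm}

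Every element either fails a test or is \emph{batched}, meaning that it belongs to
some $J$. Call $i\in J$ \emph{clean} if it is good for $Z\oplus(J\setminus\{i\})$,
where $Z$ is the configuration before that batch. A clean element would still be
worth taking if it came last in its batch.

\begin{lemma}
\label{lem:sweep}
In one sweep,
$\EE[\#\mathrm{clean}]\ge(1-\eps)\,\EE[\#\mathrm{batched}]-n\xi$.
\end{lemma}

\begin{proof}
Fix $i$, and condition on all random choices other than $t_i$. Consider the run in
which $t_i=\infty$, with one extra test in round $\ell+1$. Let $d$ be the first
round in which $i$ fails in this run, or $d=\infty$ if it never fails. The number
$d$ does not depend on $t_i$.

The actual run agrees with this one up to and including the test of round $t_i$.
Hence $i$ is batched exactly when $t_i<d$. In that case, if $J$ is its batch, the
other run enters round $t_i+1$ with configuration $Z\oplus(J\setminus\{i\})$. If
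$t_i+1<d$, then $i$ passes the test for that configuration, and so it is clean.

Thus $i$ can be batched without being clean only when $t_i=d-1$. For
$2\le d\le\ell+1$, this has probability exactly $\eps\,\PP[t_i<d]$. For $d=1$ it
has probability $(1-\eps)^\ell\le\xi$. For other $d$ it is impossible. Remove the
conditioning and sum over $i$.
\end{proof}

\section{Optimization}
\label{sec:opt}

\subsection{Equal values}

We first maximize $f$ over the independent sets of a matroid on $C$. The uniform
matroid gives the budget of \cite{RG}, and a partition matroid gives separate
budgets for categories of tags. We delete candidates that belong to no independent
set, and assume $\OPT>0$.

We use swap rounding \cite{CVZ}. It takes a convex combination $x$ of indicator
vectors of independent sets, and returns a random independent set $S$ without
evaluating $f$. For monotone submodular $f$ it guarantees
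$\EE f(S)\ge\EE f(U_x)$, where $U_x$ contains each $i$ independently with
probability $x_i$.

\begin{theorem}
\label{thm:equal}
For any chain as in \secref{sec:problem} and any matroid on $C$, a randomized
algorithm using $O(\eps^{-7}\log^4(n/\eps))$ solves returns an independent set $S$
with $\EE f(S)\ge(1-\frac1e-\eps)\OPT$.
\end{theorem}

\begin{proof}
\emph{The algorithm.} Let $\xi=(\eps/n)^c$ for a large constant $c$.
Lemma~\ref{lem:sketch} with $S=\emptyset$ gives a number $\theta_0$ with
$\max_{i\in C}f(\{i\})\le\theta_0\le2\OPT$. Set $\theta_j=(1-\eps)^j\theta_0$ for
$0\le j\le b$, where $b=\lceil\eps^{-1}\ln(n/\eps)\rceil$. Then
$n\theta_b\le2\eps\OPT$.

A configuration $Z$ consists of independent sets $I_1,\dots,I_{1/\eps}$, initially
empty. Keep each pair $(i,s)$ with $i\in I_s$ independently with probability
$\eps$, and let $U(Z)$ be the set of elements occurring in a kept pair. Define
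$\Phi(Z)=\EE f(U(Z))$. This is a monotone submodular function of the set of pairs,
because that is true for each outcome of the coins. Adding $i$ to $I_s$ raises it
by $\eps\,\EE f(i\mid U(Z))$.

Phase $s$ builds $I_s$. For each $j=0,\dots,b$ in turn, it runs a sweep on
$C\setminus I_s$. An element $i$ is good if $I_s\cup\{i\}$ is independent and
$\EE f(i\mid U(Z))\ge\theta_j$. The test checks independence and $g_i\ge\theta_j$,
with $g_i$ from Lemma~\ref{lem:trim}. To process a batch, scan it in a fixed order
and add each element that keeps $I_s$ independent. After the last phase, apply swap
rounding to $x=\eps\sum_s\one_{I_s}$.

There are $O(\eps^{-3}\log^2(n/\eps))$ tests, which gives the stated number of
solves. The set $U(Z)$ contains each $i$ independently with probability at most
$x_i$. Hence the output satisfies $\EE f(S)\ge\EE\,\Phi(Z)$ for the final $Z$.

\emph{The gain of a phase.} Let $i$ be a clean member of a batch $J$ at threshold
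$\theta_j$. Let $I'$ be the set that $I_s$ would become after scanning
$J\setminus\{i\}$. Since $I'\cup\{i\}$ is independent, scanning $J$ makes the same
decisions on the other elements and gives exactly $I'\cup\{i\}$. Removing $(i,s)$
from the new configuration thus lowers $\Phi$ by at least $\eps\theta_j$. By
submodularity, the batch raises $\Phi$ by at least $\eps\theta_j$ times its number
of clean members.

Let $\theta(i)$ be the threshold at which $i$ joined $I_s$, and let $\phi_s$ be the
expectation of $\Phi$ after phase $s$. Every member of $I_s$ was batched, so
Lemma~\ref{lem:sweep} gives
\begin{equation}
\label{eq:phase}
\phi_s-\phi_{s-1}\ \ge\
\eps\Big((1-\eps)\,\EE\sum_{i\in I_s}\theta(i)-(b+1)n\xi\theta_0\Big).
\end{equation}

\emph{Comparison with the optimum.} Order an optimal set $O$, and let $O_{<o}$ be
the elements preceding $o$. The numbers $w_o=f(o\mid O_{<o})$ sum to $\OPT$. Fix a
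run, let $Z^+$ be its configuration after phase $s$, and put $U=U(Z^+)$. Define
\[
\gamma_o=\EE\big[\min(f(o\mid U),w_o)\big]-3\eps w_o\ \le\ \theta_0 .
\]
By submodularity, the minimum is at least $f(o\mid U\cup O_{<o})$. These terms sum
to $f(U\cup O)-f(U)$, and so
\begin{equation}
\label{eq:gamma}
\sum_{o\in O}\gamma_o\ \ge\ (1-3\eps)\OPT-\Phi(Z^+).
\end{equation}

Gains only decrease as the configuration grows. By \eqref{eq:trim}, every estimate
$g_o$ made in phase $s$ is therefore at least $\gamma_o$. If $\gamma_o\ge\theta_j$,
then $o$ cannot fail the test $g_o\ge\theta_j$. So after sweep $j$ it belongs to
$I_s$, or has failed the independence test, or has been batched. In each case it
lies in the span of $I_s$. As $O$ is independent,
\[
|\{o\in O:\gamma_o\ge\theta_j\}|\ \le\ |\{i\in I_s:\theta(i)\ge\theta_j\}|
\qquad(0\le j\le b).
\]
Round each $\gamma_o\ge\theta_b$ down to a threshold, and ignore the others. With
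\eqref{eq:gamma}, these inequalities give
\[
\sum_{i\in I_s}\theta(i)\ \ge\ (1-\eps)\Big(\sum_{o\in O}\gamma_o-n\theta_b\Big)
\ \ge\ (1-6\eps)\OPT-\Phi(Z^+).
\]
Substituting in \eqref{eq:phase}, we get
$\phi_s-\phi_{s-1}\ge\eps\big((1-8\eps)\OPT-\phi_s\big)$. Since $\phi_0=0$,
\[
\phi_{1/\eps}\ \ge\ \big(1-(1+\eps)^{-1/\eps}\big)(1-8\eps)\OPT
\ =\ \big(1-\tfrac1e-O(\eps)\big)\OPT. \qedhere
\]
\end{proof}

\subsection{Different values under a budget}

When values differ, a cheap tag can intercept a user who would have reached a
valuable one. As in \cite{DGSY}, we subtract from each value what the walk would
earn anyway, and take tags in decreasing order of the remainder.

\begin{theorem}
\label{thm:values}
Let $\OPT=\max_{|S|\le k}R(S)$, and suppose we know $\kappa\ge\max(n,1/\OPT)$. A
randomized algorithm using $O(\eps^{-5}\log^4(\kappa/\eps))$ solves returns a set
$S$ with $|S|\le k$ and $\EE R(S)\ge(\frac12-\eps)\OPT$.
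\end{theorem}

\begin{proof}
\emph{The algorithm.} Let $\xi=(\eps/\kappa)^c$ for a large constant $c$. We try
$O(\eps^{-1}\log\kappa)$ values of a threshold $\theta$ and return the best result.
So we may assume that
\[
(1-\eps)\frac{\OPT}{2k}\le\theta\le\frac{\OPT}{2k}.
\]
A configuration consists of a set $S$ and a vector $h$, initially $\emptyset$ and
$0$. A candidate is \emph{live} until it is added to $S$ or discarded. For
$\rho=1,1-\eps,(1-\eps)^2,\dots$, as long as $\rho\ge\theta$ and $|S|<k$, run a
sweep on the live candidates. An element $i$ is good if
\[
\text{(a) } |S|<k,\qquad
\text{(b) } r_i-h_i\ge(1-\eps)\rho,\qquad
\text{(c) } \rho\,a_i(S)\ge\theta .
\]
The test checks these conditions, using Lemma~\ref{lem:sketch} for (c). An element
that passes (a) and (b) but fails (c) is discarded. An element that fails (b)
leaves the sweep but stays live. To process a batch, take as much of it as the
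budget allows, in a fixed order, and call this part $K$. Compute
$u_i=\PP_i[\tau_K<\tau_S]$ for all $i$ with one solve, and set
\[
h\gets h+\rho u,\qquad S\gets S\cup K .
\]
After the last sweep, discard all live candidates.

The vector $h$ only increases. If a sweep ends with $|S|<k$, every remaining live
candidate has failed (b). By induction, throughout the sweep at level $\rho$,
\begin{equation}
\label{eq:level}
r_i-h_i\le\rho\qquad\text{for every live } i.
\end{equation}

\emph{The vector $h$ measures the value of $S$.} Let $S$ be the final set. By the
strong Markov property, each vector $u$ satisfies
$u_i=\EE_i[u(X_{\tau_S});\tau_S<\infty]$. Hence so does $h$. When $j$ joins $S$,
the entry $h_j$ rises by $\rho$, and it never changes again. By (b), its final
value satisfies $r_j\ge(1-\eps)h_j$. Therefore
\begin{equation}
\label{eq:credit}
R(S)\ge(1-\eps)\,\pi^\top h .
\end{equation}

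\emph{Runs that use the whole budget.} Let $i$ be a clean member of a batch $J$,
and let $S$ be the set before this batch. By (a), all of $J$ is added. Put
$J'=J\setminus\{i\}$ and $u'_i=\PP_i[\tau_{J'}<\tau_S]$. Condition (b) after
processing $J'$, together with \eqref{eq:level}, gives $u'_i\le\eps$. The
probability that $i$ is the only member of $J$ visited before $\tau_S$ equals
$a_i(S\cup J')(1-u'_i)$. By (c), this is at least $(1-\eps)\theta/\rho$. These
events are disjoint for different $i$. So the batch raises $\pi^\top h$ by at least
$(1-\eps)\theta$ for each clean member.

Let $\Delta$ be the number of batched elements in the run that are not clean. At
most $k$ elements are clean, so Lemma~\ref{lem:sweep} gives $\EE\Delta=O(\eps k)$.
If the run ends with $|S|=k$, then at least $k-\Delta$ elements are clean, and
\begin{equation}
\label{eq:full}
\pi^\top h\ \ge\ (1-\eps)\theta(k-\Delta)\ \ge\ (\tfrac12-\eps)\OPT-\theta\Delta .
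\end{equation}

\emph{Runs that end with $|S|<k$.} Let $O$ be optimal. Define
\[
\Psi=\pi^\top h+\max_{Q}\ \EE\big[(r-h)(X_{\tau_Q});\ \tau_Q<\tau_S\big],
\]
where $Q$ ranges over subsets of the live members of $O$. Initially $\Psi=\OPT$,
and finally $\Psi=\pi^\top h$. We may take a maximizer $Q$ on which $r-h$ is
positive, since dropping all its other members lowers the payoff of no walk.

Discarding $o\in O$ lowers $\Psi$ by at most $\max(r_o-h_o,0)\,a_o(S)$. If $o$
fails the test for (c), this is at most $\theta/(1-\eps)$ by \eqref{eq:level}. If
$o$ is discarded at the end, then $r_o-h_o<\theta$, and the same bound holds.

Adding a set $K$ at level $\rho$ does not lower $\Psi$. To see this, stop the walk
when it meets $Q\cup K$ before $S$, and pay $\rho$ on $K$ and $r-h$ on
$Q\setminus K$. By \eqref{eq:level}, every walk earns at least what it earned from
$Q$ alone. Write the payment as $\rho u$ on all of $Q\cup K$, plus $r-h-\rho u$ on
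$Q\setminus K$. By the strong Markov property, its expectation is
\[
\rho\,\pi^\top u+
\EE\big[(r-h-\rho u)(X_{\tau_{Q\setminus K}});\
\tau_{Q\setminus K}<\tau_{S\cup K}\big].
\]
The first term is the increase in $\pi^\top h$. The second is at most the new
maximum in $\Psi$.

Since $|O|\le k$, such a run ends with
$\pi^\top h\ge\OPT-k\theta/(1-\eps)\ge(\frac12-\eps)\OPT$. Thus the last bound in
\eqref{eq:full} holds for every run. Taking expectations and using
\eqref{eq:credit} gives $\EE R(S)\ge(\frac12-O(\eps))\OPT$.
\end{proof}

\subsection{Different values without a budget}
\label{sec:stop}

Without a budget we can approach the optimum at a polylogarithmic cost in the
accuracy. The optimal values form a vector $v$ for which $\mu=(I-A)v$ and $v-r$ are
nonnegative, and at every state one of the two vanishes. We replace this
alternative by a smooth relation. Set
\[
\delta=\frac\eps3,\qquad \beta=\frac{\delta^2}{2T},\qquad
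\Lambda=\ln\frac{2T}{\beta}>3 .
\]
For a positive vector $\mu$ and a number $\eta>0$, define the residual
\begin{equation}
\label{eq:residual}
e_i(\mu,\eta)=(G\mu)_i-r_i-\frac{\beta}{\mu_i}+\eta\ln\mu_i .
\end{equation}
Call $(\mu,\eta)$ \emph{centered} if $\|e(\mu,\eta)\|_\infty\le\eta/32$. We will
keep the pair centered while lowering $\eta$. The small parameter $\beta$ stays
fixed. Its role is to bound $\ln\mu_i$, so that the residual changes slowly with
$\eta$.

\begin{lemma}
\label{lem:range}
If $(\mu,\eta)$ is centered, then $\beta/2T\le\mu_i\le2$ for all $i$. In
particular, $|\ln\mu_i|\le\Lambda$.
\end{lemma}

\begin{proof}
If $\mu_i>2$, then $(G\mu)_i\ge\mu_i>r_i+\beta/\mu_i$. Hence $e_i>\eta\ln2$, a
contradiction. It follows that $G\mu\le2T\one$. If $\mu_i<\beta/2T$, then
$\beta/\mu_i>(G\mu)_i$ and $\mu_i<\frac12$. Hence $e_i<-\eta\ln2$, again a
contradiction.
\end{proof}

A Newton step for \eqref{eq:residual} has the following form. Let $e=e(\mu,\eta)$,
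$w_i=\eta+\beta/\mu_i$ and $D=\diag(\mu_i/w_i)$, and set
\begin{equation}
\label{eq:newton}
z=-(I-A+D)^{-1}De,\qquad d_i=-\frac{e_i+z_i}{w_i},\qquad \mu_i'=\mu_i(1+d_i).
\end{equation}

\begin{lemma}
\label{lem:newton}
Let $(\mu,\eta)$ be centered, and let $\eta'=(1-\frac1{128\Lambda})\eta$. Then
$\mu'$ is positive and $\|e(\mu',\eta')\|_\infty\le\eta/64$. In particular,
$(\mu',\eta')$ is centered.
\end{lemma}

\begin{proof}
The matrix $(I-A+D)^{-1}$ is nonnegative, and $(I-A+D)\one\ge D\one$. So
$(I-A+D)^{-1}D$ is nonnegative with row sums at most one. Therefore
\[
\|z\|_\infty\le\|e\|_\infty,\qquad
|d_i|\le\frac{2\|e\|_\infty}{w_i}\le\frac1{16}.
\]
By \eqref{eq:newton}, $(I-A)z=-D(e+z)=\mu'-\mu$, so $G\mu'=G\mu+z$. Using
$e_i+z_i=-w_id_i$, we obtain
\begin{align*}
e_i(\mu',\eta)
&=-w_id_i-\frac{\beta}{\mu_i}\Big(\frac1{1+d_i}-1\Big)+\eta\ln(1+d_i)\\
&=-\frac{\beta}{\mu_i}\cdot\frac{d_i^2}{1+d_i}-\eta\big(d_i-\ln(1+d_i)\big).
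\end{align*}
The absolute value of this expression is at most
$2w_id_i^2\le8\|e\|_\infty^2/w_i\le\eta/128$. So $(\mu',\eta)$ is centered, and
$|\ln\mu_i'|\le\Lambda$ by Lemma~\ref{lem:range}. Replacing $\eta$ by $\eta'$
changes each residual by at most $(\eta-\eta')\Lambda=\eta/128$.
\end{proof}

\begin{theorem}
\label{thm:stop}
For any chain as in \secref{sec:problem} and values in $[0,1]$, a deterministic
algorithm using $O(\log^2(T/\eps))$ solves returns a set $S\subseteq\{i:r_i>0\}$
such that
\[
R_i(S)\ge R_i(O)-\eps\qquad\text{for every state $i$ and every $O\subseteq C$.}
\]
\end{theorem}

\begin{proof}
The pair $\mu=\one$, $\eta=32T$ is centered, because each residual lies in
$[-\beta,T]$. Apply Lemma~\ref{lem:newton} until $\eta\le\delta/4\Lambda$. This
takes $O(\Lambda\log(T\Lambda/\delta))=O(\log^2(T/\eps))$ steps of two solves each.
Let $v=G\mu$ and $S_0=\{i:v_i-r_i\le\delta\}$.

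By \eqref{eq:residual} and Lemma~\ref{lem:range}, every state satisfies
\[
-\eta\ \le\ v_i-r_i\ \le\ \frac\beta{\mu_i}+\eta\Lambda+\frac\eta{32}
\ \le\ \frac\beta{\mu_i}+\frac\delta3 .
\]
For $i\notin S_0$ this gives $\beta/\mu_i\ge\delta/2$, that is,
$\mu_i\le\delta/T$.

The number $v_i$ is the expected sum of $\mu$ along a walk from $i$. Splitting the
walk at any set $Q$ gives
\[
v_i=\EE_i\Big[\sum_{t<\tau_Q}\mu(X_t)\Big]
+\EE_i\big[v(X_{\tau_Q});\ \tau_Q<\infty\big],
\]
where the sum ends if the walk leaves the system. For $Q=O$ we get
$v_i\ge R_i(O)-\eta$. For $Q=S_0$, the first term is at most $T\cdot\delta/T$ and
the second is at most $R_i(S_0)+\delta$. Hence
$R_i(S_0)\ge R_i(O)-2\delta-\eta\ge R_i(O)-\eps$.

Finally, let $S=\{i\in S_0:r_i>0\}$. Values are nonnegative, so no walk earns less
from $S$ than from $S_0$.
\end{proof}

This theorem also handles budgets that are charged per click. Suppose that stopping
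at $i$ costs $p_i\in[0,1]$, and let $P(S)=\EE[p(X_{\tau_S});\tau_S<\infty]$.

\begin{corollary}
\label{cor:click}
Let $\Gamma\in(0,1]$, and let $\OPT$ be the largest value of $\EE R(S)$ over random
sets $S\subseteq C$ with $\EE P(S)\le\Gamma$. With
$O(\log^2(T/\eps)\log(1/\eps\Gamma))$ solves we can find a distribution on at most
two sets with $\EE P(S)\le\Gamma$ and $\EE R(S)\ge\OPT-\eps$.
\end{corollary}

\begin{proof}
For $\lambda\ge0$, apply Theorem~\ref{thm:stop} to the values
$\max(r_i-\lambda p_i,0)$. Its output $S_\lambda$ contains only states with
$r_i>\lambda p_i$, so it maximizes $R-\lambda P$ within $\eps$. Hence
\begin{equation}
\label{eq:lagrange}
R(S_\lambda)-\lambda\big(P(S_\lambda)-\Gamma\big)\ \ge\ \OPT-\eps .
\end{equation}
For $\lambda=1/\Gamma$ we use $S_\lambda=\emptyset$, which also satisfies
\eqref{eq:lagrange}. If the set for $\lambda=0$ is within the budget, return it.
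Otherwise, bisect to find $\lambda<\lambda'\le\lambda+\eps$ with
$P(S_\lambda)>\Gamma\ge P(S_{\lambda'})$. Both sets satisfy \eqref{eq:lagrange}
with the multiplier $\lambda'$ and error $2\eps$. Mixing them so that the expected
cost is $\Gamma$ gives expected value at least $\OPT-2\eps$.
\end{proof}

\section{Running Time}
\label{sec:time}

We count arithmetic operations. We use the following form of the nearly linear time
solver of \cite{CKKPPRS}, obtained through the reductions in \cite{CKPPSV,AJSS}.

\begin{theorem}[\cite{CKPPSV,CKKPPRS,AJSS}]
\label{thm:solver}
Let $M$ be an invertible $n\times n$ matrix with at most $m$ nonzero entries,
nonpositive off-diagonal entries and nonnegative row sums. Suppose that
$\|M\|_\infty,\|M^{-1}\|_\infty\le K$. Given a vector $x$ and
$\zeta\in(0,\frac12)$, one can compute $M^{-1}x$ or $M^{-\top}x$ to within
$\zeta\|x\|_\infty$ in each coordinate, with probability at least $1-\zeta$, in
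time $m\cdot\polylog(nK/\zeta)$.
\end{theorem}

\begin{corollary}
\label{cor:time}
Given $\kappa\ge\max(n,T,1/\OPT)$, the guarantee of Theorem~\ref{thm:values} is
attained in time $m\cdot\poly(\log\kappa,1/\eps)$. The same holds for
Theorem~\ref{thm:equal} under a budget or a partition matroid. A general matroid
adds $\poly(n,1/\eps)$ operations and independence queries. The guarantees of
Theorem~\ref{thm:stop} and Corollary~\ref{cor:click} are attained with probability
at least $1-1/n$, in time $m\cdot\polylog(nT/\eps)$ and
$m\cdot\polylog(nT/\eps\Gamma)$ respectively.
\end{corollary}

\begin{proof}
Apart from matroid operations, the work accompanying each solve is nearly linear in
$m$. For a budget or a partition matroid, an independence test takes constant time.
Any two elements of a part can be exchanged, so swap rounding takes time
$O(n/\eps)$. Each matrix $M=I-B+D$ has $\|M^{-1}\|_\infty\le T$. The matrix $D$ is
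zero except in \secref{sec:stop}, where its entries are $O(\Lambda/\eps)$. It
remains to check that inverse polynomial accuracy suffices. Failures of the solver
are covered by a union bound.

In Lemma~\ref{lem:sketch}, the exact vector $y$ satisfies $\one\le y\le nT\one$ and
$y^\top(I-B)=\one^\top$. An approximation within $1/4n$ is still positive and
satisfies $y^\top(I-B)\ge0$, which is all the proof needs. Also $1\le H_{ii}\le T$,
and all right-hand sides are polynomially bounded. So each estimate can be computed
within any prescribed additive error $\zeta=(\eps/\kappa)^{O(1)}$. Subtract $\zeta$
from it and truncate at zero. The upper bounds in Lemmas~\ref{lem:sketch}
and~\ref{lem:trim} remain true, and the lower bounds lose at most $2\zeta$. All
thresholds are at least $(\eps/\kappa)^{O(1)}$, so for small enough $\zeta$ this
costs a further factor $1-O(\eps)$.

In Theorem~\ref{thm:values}, a test can recompute $h$ from the list of batches,
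from below and within $\eps\theta$. Then \eqref{eq:level} remains true. Every
element that passes satisfies (b) with $2\eps$ in place of $\eps$. Using this as
the definition of a good element changes only constants.

In Theorem~\ref{thm:stop}, each step recomputes $G\mu$ from $\mu$, so errors do not
accumulate. Additive errors $\zeta$ in $e$ and in the solve for $z$ change $d$ by
$O(\zeta/\eta)$. Since $\mu_i\le2$ and $w_i=O(T)$, they change the new residual by
$O(T\zeta/\eta)$. Lemma~\ref{lem:newton} leaves room for an error of $\eta/128$,
and $\eta=\Omega(\eps/\Lambda)$ throughout. So $\zeta=(\eps/T)^{O(1)}$ suffices.
The inequalities for $S_0$ leave room for an error of $\delta/8$ in $v$.

In Corollary~\ref{cor:click}, use upper estimates of $P$ that are accurate to
$\eps\Gamma$. The mixture remains feasible. Since $\lambda\le1/\Gamma$, inequality
\eqref{eq:lagrange} loses at most another $\eps$.
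\end{proof}

\section{Optimal Tagging}
\label{sec:tagging}

In the tagging model of \cite{RG}, a user alternates between tags and items, and
leaves after each item with probability at least $\alpha>0$. The user starts at tag
$j$ with probability $\pi_j$. If the new item $\sigma$ carries tag $j$, then a user
at $j$ moves to it with probability $q_{j\sigma}$.

We keep the chain bipartite, because eliminating the items can make it dense. After
the construction in \secref{sec:problem}, each visit to an item is preceded by at
most two tag states, so we can take $T=3/\alpha$. Choosing a single tag shows that
$\OPT\ge\omega$, where $\omega=\max_j\pi_jq_{j\sigma}$. Corollary~\ref{cor:time}
gives the following.

\begin{corollary}
Consider a tagging system with $\omega>0$, and let $N$ be its total number of
items, tags and item--tag pairs. For every $k$, a randomized algorithm chooses at
most $k$ tags whose expected traffic is at least $1-\frac1e-\eps$ times the
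optimum, in time $N\cdot\poly\big(\log\frac{N}{\alpha\omega},\frac1\eps\big)$.
\end{corollary}

For fixed $\eps$, and with $\alpha$ and $\omega$ at least inverse polynomial in
$N$, this is within polylogarithmic factors of the time needed to read the system.

\section{Conclusions}
\label{sec:conclusions}

We showed that choosing states in an absorbing Markov chain reduces to
polylogarithmically many linear systems on the same transition graph. Under a
budget, the reduction keeps the known ratios $1-\frac1e$ and $\frac12$, up to
$\eps$ and in expectation. Without a budget, it solves optimal stopping to high
accuracy. The algorithms use the linear solver as a black box, so they benefit from
any improvement to it.

The results are theoretical. We have not run experiments, and the powers of
$1/\eps$ and of the logarithms in the budgeted algorithms are large. The running
times also depend on $\log T$, so they are not nearly linear for chains whose walks
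are exponentially long. It would be interesting to know whether an exactly optimal
stopping set can be found with $\polylog(n)$ solves, regardless of the transition
probabilities.

\end{document}
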